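# Cameron–Martin spaces of Wasserstein and Sinkhorn barycenters of Gaussian measures: the critical exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a barycenter of Gaussian measures with a common Cameron–Martin space has that same Cameron–Martin space. For the 2-Wasserstein barycenter it need not, even for two measures whose covariance operators agree up to a factor arbitrarily close to one. We determine exactly how much survives. If the covariance operators satisfy $C\le C_i\le\kappa C$, then the covariance operator of the barycenter satisfies $\bar C^{\theta}\ge c\,C^{\theta}$ for every $\theta<\theta_*(\kappa)$, and this can fail for every $\theta\ge\theta_*(\kappa)$. The exponent $\theta_*(\kappa)$ is the probability that planar Brownian motion, started at the center of a $\log\kappa\times2\pi$ rectangle, exits through a side of length $2\pi$. It does not depend on the number of measures. The inequality also holds for Sinkhorn barycenters, uniformly in the regularization parameter $\epsilon$. These satisfy in addition $\bar C_\epsilon\ge c\,\epsilon^{1-\theta_*(\kappa)}C$ for small $\epsilon$, and this power of $\epsilon$ is optimal.

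## 1 Introduction

The Cameron–Martin space of a Gaussian measure on a Hilbert space consists of the translations that preserve its null sets. For a Gaussian process, it is the reproducing kernel Hilbert space of the covariance function. Families with a common Cameron–Martin space arise often, for example as Matérn fields of fixed smoothness and varying length scale. This work studies what optimal transport averaging does to that space.

**The question.** On $\mathbb R^n$, a bound $C_i\ge\alpha I$ on the covariance matrices passes to their Wasserstein and Sinkhorn barycenters [1, 10]. Minh [13] constructed the Sinkhorn barycenter of Gaussian measures on an infinite-dimensional Hilbert space, where no covariance operator satisfies such a bound. He considered replacing $\alpha I$ by a strictly positive operator $C$, and observed that the finite-dimensional argument then breaks down [13, Section 11]. We ask what is true of the barycenter itself:

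*If $C\le C_i\le\kappa C$ for all $i$, which lower bounds in terms of $C$ does the barycenter inherit?*

The hypothesis holds for some $C$ and $\kappa$ exactly when the measures share a Cameron–Martin space. The barycenter shares it exactly when $\bar C\ge cC$ for some $c>0$.

**Related work.** Bhatia, Jain and Lim [4, 5] showed that the Wasserstein mean of matrices lies below the arithmetic mean, is not monotone, and need not lie above the harmonic mean. On Hilbert space, Masarotto, Panaretos and Zemel [12] conjectured that barycenters of injective covariance operators are injective. Zemel [19] disproved this. Santoro and Panaretos [15] obtain injectivity, and a central limit theorem, under a two-sided comparability assumption like ours. For the Sinkhorn barycenter, the proof of strict positivity in [13] yields $\bar C_\epsilon\ge c\,\epsilon\,C$ for small $\epsilon$, which gives nothing at $\epsilon=0$. We know of no earlier comparison between powers of $\bar C$ and of $C$ under this hypothesis.

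Our method is related to the use of potential theory to locate the spectrum of an operator on an interpolation space, which goes back to Stafney [17] and Ransford [14]. The extremal example rests on the two-constants estimate for analytic continuation, see e.g. [18].

**Contributions of this work.**

1. We prove $\bar C_\epsilon^{\theta}\ge cC^\theta$ for all $\theta$ below an explicit exponent $\theta_*(\kappa)$. The constant is independent of the dimension, the number of measures, the weights and $\epsilon\ge0$.
2. We improve the factor $\epsilon$ in the lower bound for the Sinkhorn barycenter to $\epsilon^{1-\theta_*(\kappa)}$.
3. For every $\kappa>1$, one explicit pair of Gaussian processes shows that both exponents are optimal. Its Wasserstein barycenter loses exactly one Cameron–Martin direction. The same loss can occur when one of the two processes is Brownian motion.
4. We show that a common lower bound alone does not even give injectivity, whereas equivalence of the measures does pass to the barycenter.

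## 2 Background and finite-dimensional results

Let $\mathcal H$ be a real separable Hilbert space. A *covariance operator* is a self-adjoint, positive, trace class operator. We write $A>0$ if $A\ge 0$ is injective, and $A\asymp B$ if $cA\le B\le c^{-1}A$ for some $c>0$. The Cameron–Martin space of $\mathcal N(0,A)$ is $\mathrm{CM}(A)=\mathrm{Im}(A^{1/2})$. The standard facts (F1)–(F5) used below are stated in Section 8.

For $\epsilon>0$ and measures $\mu,\nu\in\mathcal P_2(\mathcal H)$, that is, with finite second moments, let

$$\mathrm{OT}^\epsilon(\mu,\nu)=\min_{\gamma}\big\{\mathbb E_\gamma\|x-y\|^2+\epsilon\,\mathrm{KL}(\gamma\|\mu\otimes\nu)\big\},$$

where $\gamma$ ranges over couplings. The Sinkhorn divergence is

$$\mathrm S^\epsilon(\mu,\nu)=\mathrm{OT}^\epsilon(\mu,\nu)-\tfrac12\mathrm{OT}^\epsilon(\mu,\mu)-\tfrac12\mathrm{OT}^\epsilon(\nu,\nu).$$

Throughout, $s=\epsilon/4$. For $\mu=\mathcal N(0,A)$ and $\nu=\mathcal N(0,B)$, the closed formula of [13] can be written as

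$$\mathrm{OT}^\epsilon(\mu,\nu)-W_2^2(\mu,\nu)=2s\sum_j\psi(\sigma_j/s),\qquad \psi(x)=1+x-\sqrt{1+x^2}+\log\frac{1+\sqrt{1+x^2}}2, \tag{1}$$

where the $\sigma_j$ are the singular values of $B^{1/2}A^{1/2}$.

**Barycenters.** Means are averaged linearly, so we consider only centered measures $\mu_i=\mathcal N(0,C_i)$, $1\le i\le N$, with $C_i>0$. The weights $w_i>0$ sum to one. For $\epsilon>0$, the functional $\sum_iw_i\mathrm S^\epsilon(\cdot,\mu_i)$ has a unique minimizer $\mathcal N(0,\bar C_\epsilon)$ among Gaussian measures [13]. Moreover $\bar C_\epsilon>0$, and $X=\bar C_\epsilon$ satisfies

$$(s^2I+X^2)^{1/2}=\sum_{i=1}^Nw_i\big(s^2I+X^{1/2}C_iX^{1/2}\big)^{1/2}. \tag{2}$$

The finite-dimensional case is in [10, 11]. We write $\mathcal N(0,\bar C_0)$ for the Wasserstein barycenter, the minimizer of $\sum_iw_iW_2^2(\cdot,\mu_i)$ over $\mathcal P_2(\mathcal H)$ [1, 12].

Our standing hypothesis is that, for a covariance operator $C>0$ and a number $\kappa>1$,

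$$C\le C_i\le\kappa C,\qquad 1\le i\le N. \tag{H}$$

For $N=2$, such a $C$ exists exactly when $\kappa^{-1}C_1\le C_2\le\kappa C_1$. Indeed, if $C_2=C_1^{1/2}YC_1^{1/2}$, one can take $C=C_1^{1/2}\min(Y,I)C_1^{1/2}$.

When the $C_i$ commute with each other and with $C$, we have $\bar C_0=(\sum_iw_iC_i^{1/2})^2\ge C$. The losses described below are therefore effects of noncommutativity.

## 3 Main Results

Put $k=\sqrt\kappa$ and

$$\Omega=\{z\in\mathbb C:1/k<|z|<k\},\qquad E=(1/k,k).$$

Let $\theta_*=\theta_*(\kappa)$ be the harmonic measure of the two boundary circles in the slit annulus $\Omega\setminus E$, seen from $-1$. The logarithm maps $\Omega\setminus E$ onto a $\log\kappa\times2\pi$ rectangle and sends $-1$ to its center. Separation of variables gives

$$\theta_*(\kappa)=\frac4\pi\sum_{m=0}^\infty\frac{(-1)^m}{(2m+1)\cosh\big(\frac{2m+1}4\log\kappa\big)}.$$

This function is continuous and decreases strictly from $1$ to $0$. It satisfies $\theta_*(e^{2\pi})=1/2$ and

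$$1-\theta_*(\kappa)\sim\tfrac8\pi e^{-\pi^2/\log\kappa}\quad(\kappa\to1),\qquad \theta_*(\kappa)\sim\tfrac8\pi\kappa^{-1/4}\quad(\kappa\to\infty).$$

**Theorem 1 (Lower bounds for Wasserstein and Sinkhorn barycenters).** *For each $\kappa>1$ there is $c_\kappa>0$, depending only on $\kappa$, with the following property. Under (H), for every $\epsilon\ge0$, we have $\bar C_\epsilon\le\kappa C$ and*

$$\bar C_\epsilon^{\,\theta}\ \ge\ c_\kappa(\theta_*-\theta)^2\,C^\theta\qquad(0<\theta<\theta_*), \tag{3}$$

$$\bar C_\epsilon\ \ge\ c_\kappa\Big(\frac{\epsilon}{\epsilon+\|C\|}\Big)^{1-\theta_*}C. \tag{4}$$

In particular, $\mathrm{Im}(\bar C_\epsilon^{\theta/2})=\mathrm{Im}(C^{\theta/2})$ for $\theta<\theta_*$, with norms that are equivalent uniformly in $\epsilon$. These are the interpolation spaces between $\mathcal H$ and the respective Cameron–Martin spaces. For example, if the inputs are fields in $L^2(\mathbb T^d)$ with Cameron–Martin space $H^r$, then $\mathrm{Im}(\bar C_0^{\theta/2})$ is the Sobolev space $H^{r\theta}$ for all $\theta<\theta_*$.

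**An extremal pair.** Let $\mathcal H=L^2(E,\rho(t)\,dt)$ with $\rho(t)=\exp\big(-1/(\log k-|\log t|)\big)$. With independent standard normal variables $\xi_n$, define

$$\xi(t)=\sum_{n\in\mathbb Z}\xi_n\,k^{-|n|}t^n,\qquad t\in E.$$

Let $\mathcal V$ be the real Hilbert space of holomorphic functions on $\Omega$ with orthonormal basis $e_n(z)=k^{-|n|}z^n$, $n\in\mathbb Z$.

**Theorem 2 (Optimality of the exponent).** *Let $\mu_1,\mu_2$ be the laws of $\xi(t)$ and $t\,\xi(t)$, and let $w_1=w_2=\frac12$. Then (H) holds for a suitable $C$, and the following are true.*

1. *$\mathrm{CM}(C_1)=\mathrm{CM}(C_2)=\mathcal V$, while $\mathrm{CM}(\bar C_0)=\{f\in\mathcal V:f(-1)=0\}$.*
2. *If $\theta\ge\theta_*(\kappa)$, there is no $c>0$ with $\bar C_0^{\,\theta}\ge cC^\theta$.*
3. *As $\epsilon\to0$, $\ \sup\{c:\bar C_\epsilon\ge cC\}=\epsilon^{1-\theta_*(\kappa)+o(1)}$.*

Thus translation by the constant function $1$ takes each input to an equivalent measure, but takes the Wasserstein barycenter to a singular one. Analytic sample paths are not needed for this.

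**Corollary 3 (Processes of finite smoothness).** *Let $A>0$ have eigenvalues $\lambda_n\sim an^{-p}$ with $a>0$ and $p>1$, as does the covariance operator of Brownian motion on $[0,1]$. Let $\kappa>1$ and $\theta_*(\kappa)<\theta\le1$. There is $B$ with $\kappa^{-1}A\le B\le\kappa A$ such that the equally weighted Wasserstein barycenter $\mathcal N(0,X)$ of $\mathcal N(0,A)$ and $\mathcal N(0,B)$ has these properties: $\mathrm{CM}(X)$ is a closed hyperplane of $\mathrm{CM}(A)$, and $X^\theta\ge cA^\theta$ fails for every $c>0$.*

**Theorem 4 (Weaker and stronger hypotheses).**

1. *There are covariance operators $C_1,C_2\ge C>0$ whose equally weighted Wasserstein barycenter has a non-injective covariance operator.*
2. *If $C_i>0$ and $\mu_1,\dots,\mu_N$ are mutually equivalent, then their Wasserstein barycenter is equivalent to each of them.*

**Discussion of results.** In Theorem 2, the bound $\bar C_0\ge cC^p$ fails for every $p>0$. Such a bound would put all eigenvectors of $C$ in $\mathrm{CM}(\bar C_0)$, and their span is dense in $\mathcal V$. So it is essential in (3) to take the power on both sides.

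There is also a consequence for matrices: for no $\kappa>1$ does (H) imply $\bar C_0\ge cC$ with $c>0$ independent of the dimension. To see this, sample $\xi(t)$ and $t\xi(t)$ at finitely many points. By Lemma 9, the barycenter of the sampled laws is the law of the sampled $(1+t)\xi(t)/2$. A bound uniform over all samples would order the covariance functions, contradicting Theorem 2.

## 4 Sums of positive operators with comparable squares

In this section and the next, $K$ denotes a constant depending only on $\kappa$, locally bounded for $\kappa\in(1,\infty)$. Its value may change from line to line.

**Lemma 5.** *There are holomorphic functions $g_m$ on $\Omega$, $m\ge0$, such that $\sum_m g_m(t)=(1+t)^{-1}$ on $E$ and*

$$\sup_E|g_m|\le Ke^{-\theta_*m},\qquad\sup_\Omega|g_m|\le Ke^{(1-\theta_*)m}.$$

*Proof.* The map $j(z)=(z+1/z)/2$ sends $\Omega$ properly onto the interior of an ellipse with vertices $\pm a$, where $a=(k+1/k)/2$. Also $j^{-1}([1,a))=E$. Let $h$ be the conformal map of this interior onto the right half-plane that sends $(-a,a)$ increasingly onto $(0,\infty)$, with $h(1)=1$. The principal branch of $\arccos$ maps $\{\operatorname{Re}\zeta>0\}\setminus[1,\infty)$ onto the strip $0<\operatorname{Re}\zeta<\pi/2$. On $\Omega\setminus E$, put

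$$\Phi=\tfrac2\pi\arccos\circ\, h\circ j .$$

The harmonic function $\operatorname{Re}\Phi$ takes values in $(0,1)$. It tends to $0$ at $E$ and to $1$ at $\partial\Omega\setminus\{k,1/k\}$. Hence it is the harmonic measure of the circles. Since $0<h(-1)<1$, the number $\Phi(-1)$ is real, so $\Phi(-1)=\theta_*$.

The two boundary values of $\arccos$ at a point of $[1,\infty)$ are purely imaginary and opposite. Therefore $\cosh(m\Phi)$ extends continuously, hence holomorphically, across $E$, and has modulus at most $1$ there. The functions $f_m=\cosh(m\Phi)/\cosh(m\theta_*)$ thus satisfy

$$f_0=1,\qquad f_m(-1)=1,\qquad\sup_E|f_m|\le2e^{-\theta_*m},\qquad\sup_\Omega|f_m|\le2e^{(1-\theta_*)m}.$$

Take $g_m=(f_m-f_{m+1})/(1+z)$, which is holomorphic on $\Omega$. The series telescopes on $E$. The bound on $\Omega$ follows from the maximum principle, because $|1+z|\ge1-1/k$ on $\partial\Omega$. ∎

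**Proposition 6.** *Let $P,P_1,\dots,P_N$ be bounded, positive, invertible operators with $P^2\le P_i^2\le\kappa P^2$. Let $Q=\sum_iw_iP_i$. Then*

$$P^{1+\theta}\le K(\theta_*-\theta)^{-2}\,Q^{1+\theta}\qquad(0<\theta<\theta_*), \tag{5}$$

$$P^2\le K\big(\|P\|\,\|P^{-1}\|\big)^{1-\theta_*}Q^2. \tag{6}$$

*Proof.* We may complexify $\mathcal H$.

(i) *Two operators with equal weights.* Write $A=P_1$, $B=P_2$, and

$$R=A^{-1/2}BA^{-1/2},\qquad S=BA^{-1}=A^{1/2}RA^{-1/2}.$$

The hypothesis gives $\|S^{\pm1}\|\le k$. We may assume $\|S^{\pm1}\|<k$: otherwise, prove the result for $\kappa'>\kappa$ and let $\kappa'\downarrow\kappa$. The positive operator $R$ then has spectrum in $E$. The spectral theorem for $R$ and (F4) for $S$ give

$$\|g_m(R)\|\le Ke^{-\theta_*m},\qquad\|A^{1/2}g_m(R)A^{-1/2}\|=\|g_m(S)\|\le Ke^{(1-\theta_*)m}. \tag{7}$$

Apply the three lines theorem to $z\mapsto A^{z/2}g_m(R)A^{-z/2}$. It gives $\|A^{\theta/2}g_m(R)A^{-\theta/2}\|\le Ke^{-(\theta_*-\theta)m}$. Summing over $m$,

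$$\|A^{\theta/2}(I+R)^{-1}A^{-\theta/2}\|\le K/(\theta_*-\theta).$$

Since $(I+R)A^{1/2}=2A^{-1/2}Q$, for every vector $u$ we get

$$\|A^{(1+\theta)/2}u\|\le\frac K{\theta_*-\theta}\,\|A^{(\theta-1)/2}Qu\|.$$

By (F2) we have $Q\le kA$, hence $A^{\theta-1}\le kQ^{\theta-1}$. Also $P^{1+\theta}\le A^{1+\theta}$, since $P^2\le A^2$. This proves (5).

Next let $\Lambda=\|A\|\,\|A^{-1}\|\le k\|P\|\,\|P^{-1}\|$. By (7),

$$\|g_m(S)\|\le K\min\big(e^{(1-\theta_*)m},\ \Lambda^{1/2}e^{-\theta_*m}\big).$$

Splitting the sum at $e^m=\Lambda^{1/2}$ gives $\|(I+S)^{-1}\|\le K\Lambda^{(1-\theta_*)/2}$. Since $(I+S)^{-1}=\frac12AQ^{-1}$, this proves (6).

(ii) *The general case.* We use the familiar representation of a pinching as an average of two unitary conjugates, see e.g. [3]. Let $V:\mathcal H\to\mathcal H^N$ be the isometry $Vx=(\sqrt{w_i}\,x)_i$, and put

$$J=2VV^*-I,\qquad\mathbf P=P\oplus\dots\oplus P,\qquad A=P_1\oplus\dots\oplus P_N,\qquad B=JAJ.$$

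The reflection $J$ commutes with $\mathbf P$. So both $A^2$ and $B^2$ lie between $\mathbf P^2$ and $\kappa\mathbf P^2$, and part (i) applies to $\mathbf P$ and $\mathbf Q=(A+B)/2$. Furthermore,

$$\mathbf PV=VP,\qquad\mathbf QV=\tfrac12(I+J)AV=VV^*AV=VQ.$$

Hence $V^*\mathbf P^rV=P^r$ and $V^*\mathbf Q^rV=Q^r$ for all $r>0$. Compressing the inequalities of part (i) by $V$ finishes the proof. ∎

## 5 Lower bounds for the barycenters

Assume (H), fix $\epsilon>0$, and let $X=\bar C_\epsilon$. Define

$$G=X^{1/2}CX^{1/2},\qquad G_i=X^{1/2}C_iX^{1/2},$$

$$P=(s^2I+G)^{1/2},\qquad P_i=(s^2I+G_i)^{1/2},\qquad Q=(s^2I+X^2)^{1/2}.$$

Then $P^2\le P_i^2\le\kappa P^2$, and Eq. (2) says that $Q=\sum_iw_iP_i$. In particular $P\le Q$. Since $X^{1/2}$ has dense range, we may cancel outer factors $X^{1/2}$ from both sides of an operator equality or inequality.

The next result converts a comparison of $P$ with $Q$ into a comparison of $C$ with $X$, with no dependence on $\epsilon$.

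**Proposition 7.** *Let $0<\theta\le1$ and $\Gamma\ge1$. If $P^{1+\theta}\le\Gamma Q^{1+\theta}$, then $C^\theta\le K\Gamma X^\theta$.*

*Proof.* Dividing $X$, $C$ and the $C_i$ by $s$, we may assume $s=1$.

(i) We first show that, for all $u$,

$$\|P^{(\theta-1)/2}G^{1/2}u\|^2\le K\Gamma\,\|Q^{(\theta-1)/2}Xu\|^2. \tag{8}$$

Since $G=P^2-I$, the hypothesis gives, for all $u$,

$$\|P^{(\theta-1)/2}G^{1/2}u\|^2\le\Gamma\,\|Q^{(1+\theta)/2}u\|^2. \tag{9}$$

The spectral subspaces $\{X>1\}$ and $\{X\le1\}$ are orthogonal for the quadratic form on the right of (8). So it suffices to treat them separately. On the first, $Q^2\le2X^2$, and (8) follows from (9).

Let $u$ belong to the second, and put $\eta=\|Xu\|$. Then $\eta^2\le\sqrt2\,\|Q^{(\theta-1)/2}Xu\|^2$ and

$$\langle(P-I)u,u\rangle\le\langle(Q-I)u,u\rangle\le\eta^2/2.$$

Split $u=u'+u''$ according to the spectral subspaces $\{G\le1\}$ and $\{G>1\}$. Since $\sqrt{1+g}-1\ge\frac14\min(g,1)$ for $g\ge0$,

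$$\|G^{1/2}u'\|^2+\|u''\|^2\le2\eta^2.$$

From $(P_i-I)^2\le G_i\le\kappa G$ we get $\|(Q-I)u'\|\le k\|G^{1/2}u'\|$. Also $\|(Q-I)u\|\le\eta$. Therefore the vector

$$Qu''=(Q-I)u-(Q-I)u'+u''$$

has norm at most $K\eta$. As $Q\ge I$, inequality (9) yields $\|P^{(\theta-1)/2}G^{1/2}u''\|^2\le K\Gamma\eta^2$. As $P\ge I$, we also have $\|P^{(\theta-1)/2}G^{1/2}u'\|^2\le2\eta^2$. This proves (8).

(ii) Let $D=X(I+Q)^{-1}$. By scalar functional calculus,

$$X^{1/2}DX^{1/2}=Q-I,\qquad 0\le D\le\min(X,I),\qquad X(I-D)^2\le X(I-D^2)=2D. \tag{10}$$

The function $\phi(g)=\sqrt{1+g}-1$ is operator monotone and satisfies $\phi(\kappa g)\le\kappa\phi(g)$. Hence $\kappa^{-1}(Q-I)\le P-I\le Q-I$. By (F1), there is a bounded operator $L$ with

$$X^{1/2}LX^{1/2}=P-I,\qquad\kappa^{-1}D\le L\le D.$$

The identity $G=(P-I)^2+2(P-I)$ becomes

$$C=LXL+2L. \tag{11}$$

We claim that

$$\|X^{\theta/2}Lv\|^2\le K\Gamma\,\|X^{\theta/2}v\|^2\qquad(v\in\mathcal H). \tag{12}$$

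Let $\Pi$ be the spectral projection onto $\{X>1\}$. Since $L^2\le L\le D\le X^\theta$,

$$\|(I-\Pi)X^{\theta/2}Lv\|^2\le\|Lv\|^2\le\|X^{\theta/2}v\|^2.$$

For the other component we may assume by density that $v=X^{1/2}u$. Using $Q^{\theta-1}\le P^{\theta-1}$ and then (8),

$$\begin{aligned}\|\Pi X^{\theta/2}Lv\|^2&=\|X^{(\theta-1)/2}\Pi(P-I)u\|^2\le\sqrt2\,\|Q^{(\theta-1)/2}(P-I)u\|^2\\&\le\sqrt2\,\|P^{(\theta-1)/2}G^{1/2}u\|^2\\&\le K\Gamma\,\|Q^{(\theta-1)/2}X^{1/2}v\|^2\le K\Gamma\,\|X^{\theta/2}v\|^2.\end{aligned}$$

This proves (12).

(iii) Put $\Delta=D-L$ and $T=I-\Delta$. Then $0\le\Delta\le(1-\kappa^{-1})D$, so $\kappa^{-1}I\le T\le I$ and $\Delta^2\le(1-\kappa^{-1})^2D$. Thus $\|D^{1/2}\Delta v\|\le(1-\kappa^{-1})\|D^{1/2}v\|$, which gives

$$\|D^{1/2}v\|\le\kappa\|D^{1/2}Tv\|\le\kappa\|X^{1/2}Tv\|.$$

Since $L=T-(I-D)$, Eqs. (10) and (11) now yield

$$\langle Cv,v\rangle\le2\|X^{1/2}Tv\|^2+6\|D^{1/2}v\|^2\le8\kappa^2\|X^{1/2}Tv\|^2.$$

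So the contraction $Z=\kappa^{-1}T^{-1}$ satisfies $ZCZ\le8X$. By (F3) and (F2), $ZC^\theta Z\le(ZCZ)^\theta\le8X^\theta$, that is,

$$C^\theta\le8\kappa^2\,TX^\theta T.$$

Finally, $\|X^{\theta/2}Tv\|\le\|X^{\theta/2}Lv\|+\|X^{\theta/2}v\|$, and (12) completes the proof. ∎

*Proof of Theorem 1.* Let $\epsilon>0$. Squaring Eq. (2) and using operator convexity of the square gives $X^2\le\sum_iw_iG_i$. Hence $X\le\sum_iw_iC_i\le\kappa C$. It follows that

$$\|P\|\,\|P^{-1}\|\le\|Q\|/s\le1+4\kappa\|C\|/\epsilon.$$

Now (3) follows from (5) and Proposition 7. Inequality (4) follows from (6) and Proposition 7 with $\theta=1$.

It remains to treat $\epsilon=0$. Write $\bar C_\epsilon=C^{1/2}Y_\epsilon C^{1/2}$ with $0\le Y_\epsilon\le\kappa I$. Along some sequence $\epsilon\to0$, the operators $Y_\epsilon$ converge weakly. Since $C^{1/2}$ is compact, $\bar C_\epsilon$ then converges in norm to some $X\le\kappa C$.

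Fractional powers are norm continuous, so $X$ satisfies (3). In particular $X>0$. Passing to the limit in Eq. (2) gives

$$X=\sum_iw_iP_i,\qquad P_i=(X^{1/2}C_iX^{1/2})^{1/2}. \tag{13}$$

By (F2), $P_i\le kP_j$ for all $i,j$, so $k^{-1}X\le P_i\le kX$. Thus $P_i=X^{1/2}T_iX^{1/2}$, where

$$k^{-1}I\le T_i\le kI,\qquad\sum_iw_iT_i=I,\qquad T_iXT_i=C_i.$$

By Lemma 9, $\mathcal N(0,X)$ is the unique Wasserstein barycenter. ∎

## 6 Extremal Gaussian processes

We work in the setting of Theorem 2. Constants may now also depend on the exponents under discussion.

The restriction map $\iota:\mathcal V\to\mathcal H$ is injective. Its range contains the polynomials and is therefore dense. With $d=\log k-|\log t|$,

$$e_n(t)^2\rho(t)\le e^{-2|n|d-1/d}\le e^{-2\sqrt{2|n|}}.$$

The covariance operator of $\xi$ is $C_1=\iota\iota^*>0$. Jensen's inequality gives

$$\operatorname{Tr}C_1^\eta=\operatorname{Tr}(\iota^*\iota)^\eta\le\sum_n\|\iota e_n\|^{2\eta}<\infty\qquad(0<\eta\le1). \tag{14}$$

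Let $R$ be multiplication by $t$ on $\mathcal H$, and let $S$ be multiplication by $z$ on $\mathcal V$. Then $R\iota=\iota S$, and $S$ is a bilateral shift with weights $k^{\pm1}$. Hence

$$C_2=RC_1R=\iota SS^*\iota^*,\qquad\kappa^{-1}C_1\le C_2\le\kappa C_1,$$

so (H) holds for a suitable $C$. Put $U=(I+R)/2$. Lemma 9, with $T_1=U^{-1}$ and $T_2=RU^{-1}$, gives

$$\bar C_0=UC_1U=\tfrac14\,\iota(I+S)(I+S)^*\iota^*. \tag{15}$$

The test vectors in the next lemma approximately recover $f(-1)$ from the values of $f$ on $E$.

**Lemma 8.** *Let $\theta_*<\beta<1$. There are $c,K>0$ and, for all small $\delta>0$, vectors $v_\delta\in\mathcal H$ such that*

$$\|v_\delta\|^2\le K\delta^{-\beta},\qquad\langle Cv_\delta,v_\delta\rangle\ge c,\qquad\langle\bar C_0v_\delta,v_\delta\rangle\le K\delta^{1-\beta}.$$

*Proof.* Choose $\kappa'\in(1,\kappa)$ with $\theta_*(\kappa')=\beta$. For nonzero $f\in\mathcal V$, the function $\log|f(e^\zeta)|$ is subharmonic near the closed rectangle

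$$|\operatorname{Re}\zeta|\le\tfrac12\log\kappa',\qquad0\le\operatorname{Im}\zeta\le2\pi.$$

Harmonic measure at the center $i\pi$ gives mass $\beta$ to the vertical sides. There $|f(e^\zeta)|\le K\|f\|_{\mathcal V}$ by the Cauchy–Schwarz inequality.

On the horizontal sides, harmonic measure has a bounded density, by comparison with a half-plane. These sides correspond to a compact subinterval of $E$, on which $\rho$ is bounded below. The sub-mean value inequality and Jensen's inequality therefore give

$$|f(-1)|^2\le K\|\iota f\|^{2(1-\beta)}\|f\|_{\mathcal V}^{2\beta}\le K\big(\delta^{-\beta}\|\iota f\|^2+\delta^{1-\beta}\|f\|^2_{\mathcal V}\big).$$

Let $r\in\mathcal V$, $r\neq0$, represent evaluation at $-1$. Extend the functional $(\iota f,f)\mapsto f(-1)$ to $\mathcal H\oplus\mathcal V$ with the same bound. We obtain

$$r=\iota^*v_\delta+r_\delta,\qquad\|v_\delta\|^2\le K\delta^{-\beta},\qquad\|r_\delta\|^2_{\mathcal V}\le K\delta^{1-\beta}.$$

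Then $\kappa\langle Cv_\delta,v_\delta\rangle\ge\|\iota^*v_\delta\|_{\mathcal V}^2\to\|r\|_{\mathcal V}^2$ as $\delta\to0$. Since $(I+S)^*r=0$, Eq. (15) gives

$$\langle\bar C_0v_\delta,v_\delta\rangle=\tfrac14\|(I+S)^*r_\delta\|_{\mathcal V}^2\le K\delta^{1-\beta}.\qquad∎$$

*Proof of Theorem 2.*

(i) *Cameron–Martin spaces.* By (F1) and (15), we have $\mathrm{CM}(C_1)=\mathrm{CM}(C_2)=\mathcal V$ and $\mathrm{CM}(\bar C_0)=(1+z)\mathcal V$. By Parseval's identity, $\mathcal V$ consists of the holomorphic functions on $\Omega$ with real Laurent coefficients and uniformly bounded quadratic means over concentric circles. Since $1/(1+z)$ is bounded near $\partial\Omega$, every $f\in\mathcal V$ with $f(-1)=0$ lies in $(1+z)\mathcal V$. This proves part 1.

(ii) *Failure above the critical exponent.* By (F2) we may assume $\theta_*<\theta\le1$. Apply Lemma 8 with $\beta\in(\theta_*,\theta)$. Hölder's inequality gives

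$$\langle\bar C_0^{\,\theta}v_\delta,v_\delta\rangle\le\langle\bar C_0v_\delta,v_\delta\rangle^\theta\,\|v_\delta\|^{2(1-\theta)}\le K\delta^{\theta-\beta}\to0.$$

On the other hand, $\langle C^\theta v_\delta,v_\delta\rangle\ge c\|C\|^{\theta-1}$.

(iii) *Failure at the critical exponent.* We use an openness argument in the spirit of Šneĭberg [16]. On the complex span of the eigenvectors of $C_1$, define

$$M(z)=C_1^{z/2}UC_1^{-z/2}.$$

Its norm is at most $\|U\|$ when $\operatorname{Re}z=0$. It is at most $k$ when $\operatorname{Re}z=1$, since $UC_1U=\bar C_0\le\kappa C_1$. Apply the three lines theorem to the matrix elements. It shows that $M$ extends to a bounded holomorphic operator-valued function on $0<\operatorname{Re}z<1$, so $M$ is norm continuous there.

By (F2) and (F3), $C^\theta\asymp C_1^\theta$ and $\bar C_0^{\,\theta}\asymp UC_1^\theta U$. So, for $0<\theta<1$, an inequality $\bar C_0^{\,\theta}\ge cC^\theta$ holds exactly when $M(\theta)$ is bounded below. This is an open condition on $\theta$. It fails for all $\theta>\theta_*$, hence also at $\theta_*$. This proves part 2.

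(iv) *The Sinkhorn barycenter.* Fix $0<\eta<1$. If $0\le A,B\le\kappa C$, then by (F1) we have $B^{1/2}A^{1/2}=\kappa Z_1CZ_2$ with contractions $Z_1,Z_2$. So the singular values in Eq. (1) satisfy $\sigma_j\le\kappa\lambda_j(C)$. Also

$$0\le\psi(x)\le\min(x,1)+\log(1+x)\le Kx^\eta.$$

By (14), uniformly over such $A$ and $B$,

$$\big|\mathrm S^\epsilon(\mathcal N(0,A),\mathcal N(0,B))-W_2^2(\mathcal N(0,A),\mathcal N(0,B))\big|\le K\epsilon^{1-\eta}.$$

Both $\bar C_\epsilon$ and $\bar C_0$ lie below $\kappa C$. Hence $\mathcal N(0,\bar C_\epsilon)$ minimizes the Wasserstein barycenter functional up to an error $2K\epsilon^{1-\eta}$. Lemma 9 gives

$$W_2^2\big(\mathcal N(0,\bar C_\epsilon),\mathcal N(0,\bar C_0)\big)\le K\epsilon^{1-\eta}.$$

Integrating $\langle x,v\rangle^2\le2\langle y,v\rangle^2+2\|x-y\|^2\|v\|^2$ against an optimal coupling, we obtain

$$\bar C_\epsilon\le2\bar C_0+K\epsilon^{1-\eta}I.$$

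Lemma 8 with $\delta=\epsilon$ now shows that $\sup\{c:\bar C_\epsilon\ge cC\}\le K\epsilon^{1-\beta-\eta}$ for small $\epsilon$. Here $\beta\in(\theta_*,1)$ and $\eta\in(0,1)$ are arbitrary. Together with (4), this proves part 3. ∎

*Proof of Corollary 3.* Choose $\kappa'\in(1,\kappa)$ with $\theta_*(\kappa')<\theta$. Let $C_1,R,U,\bar C_0$ be the operators of the example with parameter $\kappa'$. Put $q=(\kappa/\kappa')^{1/2}$ and $I_m=(q^{-m-1},q^{-m}]$ for $m\in\mathbb Z$.

There are $b>0$ and $m_0$ such that $I_m$ contains at least $bq^{m/p}$ eigenvalues of $A$ whenever $m\ge m_0$. For $\tau>0$, the number of eigenvalues of $\tau C_1$ in $I_m$ is at most $(\tau q^{m+1})^{1/p}\operatorname{Tr}C_1^{1/p}$. By (14), for small $\tau$ this number is at most $bq^{m/p}$ for all $m$, and is zero for $m<m_0$.

We can thus match the eigenvectors of $\tau C_1$ injectively with eigenvectors of $A$ whose eigenvalues lie in the same $I_m$. This identifies the space of the example with a reducing subspace of $A$, in such a way that

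$$A=A'\oplus A'',\qquad q^{-1}\tau C_1\le A'\le q\tau C_1.$$

Let $B=RA'R\oplus A''$. Then $\kappa^{-1}A\le B\le\kappa A$, because $q^2\kappa'=\kappa$. By Lemma 9, $X=UA'U\oplus A''$. Since $A'\asymp C_1$ and $UA'U\asymp\bar C_0$, both assertions follow from Theorem 2, (F1) and (F2). ∎

## 7 Comparison with weaker and stronger hypotheses

*Proof of Theorem 4, part 1.* We adapt the construction of Zemel [19] so that the inputs have a common strictly positive lower bound. Let $\mathcal H=L^2(-1,1)$, into which the Sobolev space $H^1$ has a Hilbert–Schmidt embedding. Put

$$\mathcal V_1=\Big\{f\in H^1:\int f\,dt=0\Big\},\qquad\mathcal V_2=\Big\{f\in H^1:\int f\,dt=\int tf\,dt=0\Big\}.$$

Let $X$ be a covariance operator with $\mathrm{CM}(X)=\mathcal V_1$. It annihilates the constants. Let $T_\pm$ be multiplication by $1\pm t$, and let $C_\pm=T_\pm XT_\pm$. By Lemma 9, $\mathcal N(0,X)$ is the unique equally weighted barycenter of the measures $\mathcal N(0,C_\pm)$.

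Both spaces $\mathrm{CM}(C_\pm)=(1\pm t)\mathcal V_1$ contain the range of the Hilbert–Schmidt map $F:\mathcal V_2\to\mathcal H$ given by $Ff=(1-t^2)f$. If $h$ is orthogonal to this range, then $(1-t^2)h$ is an affine function. Since $h\in L^2$, this forces $h=0$. So $FF^*>0$. By (F1), a small multiple of $FF^*$ lies below both $C_+$ and $C_-$. ∎

Part 2 is what displacement convexity of relative entropy would suggest. We give a direct proof.

*Proof of Theorem 4, part 2.* By (F5), hypothesis (H) holds for some $C$ and $\kappa$. So $X=\bar C_0$ is injective and satisfies (13). The polar decomposition reads $C_1^{1/2}X^{1/2}=OP_1$ with $O$ unitary. Since $P_i^2\asymp P_1^2$, we have $P_i=Z_iP_1$ with $Z_i$ bounded and invertible. By (F5) and the identity $P_1=P_i(Z_i^{-1})^*$,

$$P_i^2-P_1^2=P_iH_iP_1$$

for a Hilbert–Schmidt operator $H_i$.

Let $(\varphi_m)$ and $(\chi_n)$ be orthonormal eigenbases of $P_i$ and $P_1$, with eigenvalues $a_m,b_n>0$. Then

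$$\langle\varphi_m,(Z_i-I)\chi_n\rangle=\frac{a_m-b_n}{b_n}\langle\varphi_m,\chi_n\rangle=\frac{a_m}{a_m+b_n}\langle\varphi_m,H_i\chi_n\rangle.$$

Hence $Z=\sum_iw_iZ_i$ differs from $I$ by a Hilbert–Schmidt operator. It has dense range because $X=ZP_1$, so it is invertible by the Fredholm alternative. Cancelling $X^{1/2}$ in $X^2=P_1Z^*ZP_1$ gives

$$X=C_1^{1/2}\,OZ^*ZO^*\,C_1^{1/2}.$$

By (F5), $\mathcal N(0,X)$ is equivalent to $\mu_1$. ∎

## 8 Miscellaneous Technical Results

We have used the following known facts about bounded operators.

**(F1)** (Douglas [8].) The inequality $AA^*\le c^2BB^*$ holds if and only if $A=BZ$ for some $Z$ with $\|Z\|\le c$. It holds for some $c$ if and only if $\mathrm{Im}(A)\subset\mathrm{Im}(B)$. In particular, $\mathrm{Im}((AA^*)^{1/2})=\mathrm{Im}(A)$.

**(F2)** (Löwner–Heinz, see [3].) If $0\le A\le B$ and $0<r\le1$, then $A^r\le B^r$. If $A$ is invertible, then also $B^{-r}\le A^{-r}$.

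**(F3)** (Hansen [9].) If $A\ge0$, $\|Z\|\le1$ and $0<r\le1$, then $Z^*A^rZ\le(Z^*AZ)^r$. Applying this to multiples of $U$ and $U^{-1}$ gives $(UAU)^r\asymp UA^rU$ for positive invertible $U$.

**(F4)** (Badea, Beckermann and Crouzeix [2], refining a theorem of Shields.) If $\|S\|<k$ and $\|S^{-1}\|<k$, then $\|g(S)\|\le(2+2/\sqrt3)\sup_\Omega|g|$ for every bounded holomorphic $g$ on $\Omega$.

**(F5)** (Feldman–Hájek, see [6].) For covariance operators $A,B>0$, the measures $\mathcal N(0,A)$ and $\mathcal N(0,B)$ are equivalent if and only if $B=A^{1/2}YA^{1/2}$, where $Y$ is invertible and $Y-I$ is Hilbert–Schmidt.

The last lemma combines the generative model of [12] with the variance inequality of [7]. We include its short proof.

**Lemma 9.** *Let $\bar\mu=\mathcal N(0,X)$. Let $T_i>0$ be bounded with $\sum_iw_iT_i=I$, and let $\mu_i=\mathcal N(0,T_iXT_i)$. Then $\bar\mu$ is the unique minimizer of $\mathcal F=\sum_iw_iW_2^2(\cdot,\mu_i)$ on $\mathcal P_2(\mathcal H)$. If $T_i\ge aI$ for all $i$, then*

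$$\mathcal F(\nu)-\mathcal F(\bar\mu)\ge aW_2^2(\nu,\bar\mu).$$

*Proof.* For self-adjoint $T$,

$$\|y-Tz\|^2=\langle(I-T)y,y\rangle+\langle(T^2-T)z,z\rangle+\langle T(y-z),y-z\rangle.$$

Since $T_i$ is injective, an optimal coupling of $\nu$ and $\mu_i$ can be written as the law of $(y,T_iz_i)$, with $y\sim\nu$ and $z_i\sim\bar\mu$. Take expectations and sum with the weights $w_i$. The first terms cancel, leaving

$$\mathcal F(\nu)=\sum_iw_i\operatorname{Tr}\big((T_i^2-T_i)X\big)+\sum_iw_i\,\mathbb E\langle T_i(y-z_i),y-z_i\rangle.$$

For $\nu=\bar\mu$, the couplings with $y=z_i$ show that $\mathcal F(\bar\mu)$ equals the first sum. The second sum vanishes only if $\nu=\bar\mu$. It is at least $aW_2^2(\nu,\bar\mu)$ when $T_i\ge aI$ for all $i$. ∎
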